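# WHEN COMPLETE RECOURSE FORCES A ZERO DUALITY GAP: THE CRITICAL VOLTAGE BAND OF MESHED AC GRIDS WITH UNIFORM X/R RATIO

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Outer approximation of the two-stage AC dispatch problem rests on two assumptions: each second-stage problem is feasible, and each has a zero duality gap. We study when the first implies the second. The grid may have any size and topology. It has no shunts, one spot-market bus at fixed voltage, and the same X/R ratio on all lines. Suppose that every injection vector in a convex set containing zero can be served with voltage magnitudes in $[e^{-\delta},e^{\delta}]$ and line angles of at most $90^\circ$. If $\delta\le c/\sqrt\Lambda$, then on this set the gap is zero, the recourse function is convex, and the semidefinite relaxation is exact. Here $c$ is a small absolute constant, and the network parameter $\Lambda$ is at most logarithmic in the size of the grid and the spread of its impedances. The threshold is optimal in terms of $\Lambda$ up to a constant factor. With two different X/R ratios, the implication can fail on $O(\log(1/\delta))$ buses.

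## 1 INTRODUCTION

A grid operator commits generation before the wind is known and settles the difference on a spot market afterwards. Phan and Ghosh (2011) model this as a two-stage program with the full AC power balance equations. They solve it by outer approximation under two hypotheses. Their Property 1 is complete recourse: the spot market can always restore feasibility. Their Property 2 is that every second-stage problem has a zero duality gap, which makes the recourse function convex and the cuts valid.

Property 1 is an engineering requirement. Property 2 was adopted on the evidence of Lavaei and Low (2012), in the expectation that practical systems satisfy it. It can fail (Lesieutre et al. 2011), and AC feasibility is strongly NP-hard in general (Bienstock and Verma 2019).

The standard sufficient conditions, surveyed by Low (2014), concern radial networks (Gan et al. 2015), direct-current networks, and meshes fitted with phase shifters (Farivar and Low 2013). Larroux et al. (2026) show that cycles remain an obstacle for conic formulations. For general topologies, Madani et al. (2015) recover nearly flat voltage profiles from a semidefinite program with a designed objective. Closest to our setting, Dymarsky and Turitsyn (2018) prove that the solvability set of a tree with uniform X/R ratio is convex. For resistive meshes they prove convexity when reactive power is left free. We know of no earlier result that derives a zero gap on arbitrary AC meshes from feasibility alone.

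In this paper we ask when Property 2 follows from Property 1. We treat grids without shunts that have one spot-market bus at fixed voltage, and we keep active and reactive balance as equalities. The answer depends on the voltage band $\delta$ and on a network parameter $\Lambda$. This parameter never exceeds the number of buses, and it is logarithmic in that number when the impedances have polynomially bounded spread. Our contributions are as follows.

- For a uniform X/R ratio and $\delta\le c/\sqrt\Lambda$, Property 1 on a convex set containing zero implies Property 2 on that set, provided line angles are limited to $90^\circ$. If $\delta\le c/\Lambda$, no angle limit is needed. Nothing else is assumed about the sizes or signs of the injections (Theorem 2 and Corollary 1).
- The proof uses a global optimality test with explicit constants. For a uniform ratio, this test also allows several spot markets and binding voltage limits, if the prices at those buses are close enough (Theorem 1).
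- The threshold has the right order. The implication fails on a uniform network with $\Lambda=O(\delta^{-2})$, which iterates a chaotic quadratic map (Theorem 3).
- Uniformity cannot be dropped. With any two distinct ratios, the implication fails on a network with $O(\log(1/\delta))$ buses (Theorem 4).

The two properties are linked by an identity. With a uniform ratio, the nodal prices are determined by the logarithmic derivatives of the voltages as all injections are scaled together. Feasibility along this ray therefore constrains the dual solution.

Several tools are borrowed. Our norm is a discrete Kato norm (Aizenman and Simon 1982). We use the classical ground-state substitution, and we bound a drift term by the energy as in Maz'ya and Verbitsky (2006). The logarithmic bound on $\Lambda$ is in the spirit of Schild et al. (2018). For the quadratic map, see May (1976).

Section 2 gives the model, Section 3 proves the positive results, and Section 4 constructs the worst-case networks.

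## 2 MODEL DESCRIPTION

The grid is a connected graph on buses $0,1,\dots,n$. Line $ij$ has admittance $b_{ij}e^{-\mathrm i\varphi_{ij}}$ with $b_{ij}>0$ and $0\le\varphi_{ij}<\pi/2$. Its X/R ratio is $\tan\varphi_{ij}$. The grid is *uniform* if all $\varphi_{ij}$ equal one angle $\varphi$. Let $Y$ be the Laplacian of the admittances and $L$ the Laplacian of the $b_{ij}$. Voltages $V$ inject the complex power $S_i(V)=V_i\overline{(YV)_i}$ at bus $i$. Products and quotients of vectors are taken entrywise.

Bus 0 is the spot market and has unlimited capacity. The operating limits are

$$V_0=1,\qquad e^{-\delta}\le|V_i|\le e^{\delta}\ \ (i\ge1),\qquad \operatorname{Re}(\bar V_iV_j)\ge0\ \text{ on every line}.\tag{1}$$

The last group limits line angles to $90^\circ$. The net cost $g$ of importing active power is convex and strictly increasing on $\mathbb R$. For injections $s\in\mathbb C^n$, the recourse function is

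$$\omega(s)=\min\{\,g(\operatorname{Re}S_0(V)):\ S_i(V)=s_i\ (i\ge1),\ V\text{ satisfies (1)}\,\}.\tag{S}$$

The first stage chooses generator outputs $PQ^g$ in a box, at convex cost $f(P^g)$. Scenario $k$ has weight $p^k>0$ and its own import cost, with recourse function $\omega^k$. Its injections $s^k(PQ^g)$ are generation plus wind minus demand. We give the first period access to the spot market as well, and count it as scenario 0 with weight 1. The two-stage program is

$$\min_{PQ^g}\ f(P^g)+\sum_k p^k\,\omega^k\big(s^k(PQ^g)\big).\tag{M}$$

To form the Lagrangian dual of (S), introduce a variable $P=\operatorname{Re}S_0(V)$, replace $V_0=1$ by $|V_0|^2=1$, and dualize all constraints in quadratic form. The dual value $\omega_D(s)$ is convex in $s$ and at most $\omega(s)$. The semidefinite relaxation replaces $VV^*$ by a matrix $W\succeq0$.

## 3 ZERO DUALITY GAP

We state the two properties for a set $\mathcal K$ of injection vectors.

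**Property 1** Problem (S) is feasible for all $s\in\mathcal K$.

**Property 2** $\omega_D(s)=\omega(s)$ for all $s\in\mathcal K$.

A *multiplier* of a feasible point $V$ is a vector $\lambda\in\mathbb C^{n+1}$ with $\lambda_0=1$ and

$$\bar\lambda_i(YV)_i+\big(\bar Y(\lambda V)\big)_i=0\qquad(i\ge1).\tag{2}$$

Put $H=\operatorname{Herm}(\operatorname{diag}(\bar\lambda)Y)-\nu e_0e_0^T$, where $\operatorname{Herm}A=(A+A^*)/2$ and $\nu$ is real. Equation (2) says that $(HV)_i=0$ for $i\ge1$. Since $V^*HV$ is real, we can and do choose $\nu$ so that $HV=0$. The *Jacobian* is the real derivative of $(S_1,\dots,S_n)$ with respect to $(V_1,\dots,V_n)$.

Part (a) of the next lemma is the certificate of Lavaei and Low (2012).

**Lemma 1** Let $V$ be feasible for $s$ and have a multiplier $\lambda$.

(a) If $H\succeq0$ and its kernel is spanned by $V$, then the dual optimum is attained with zero gap, and $VV^*$ is the only optimal solution of the relaxation.

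(b) Let $g(P)=P$. Suppose that $V$ is the only feasible point, satisfies the inequalities in (1) strictly, and has a nonsingular Jacobian. If $H_{ii}<0$ for some $i\ge1$, then $\omega_D(s)<\omega(s)$, and $\omega$ is not convex on any neighborhood of $s$.

*Proof.* Let $\hat P=\operatorname{Re}S_0(V)$. Because $V^*HV=0$, every $U$ satisfies

$$U^*HU=\operatorname{Re}S_0(U)-\hat P+\sum_{i\ge1}\operatorname{Re}\big(\lambda_i(S_i(U)-s_i)\big)-\nu(|U_0|^2-1).\tag{3}$$

(a) Let $g'>0$ be a subgradient of $g$ at $\hat P$. With multipliers $g'\lambda$ and $-g'\nu$, and zero multipliers on the inequalities, the Lagrangian is

$$g(P)-g'(P-\hat P)+g'\,U^*HU\ \ge\ g(\hat P).$$

By (3), a feasible $W$ of the relaxation imports $\hat P+\operatorname{tr}(HW)$. This exceeds $\hat P$ unless $W=VV^*$.

(b) For $s'$ near $s$, the local solution branch is feasible. Its import $\psi(s')$ is smooth, with $\omega\le\psi$ and equality at $s$. By (3), the tangent of $\psi$ at $s$ is $\ell(s')=\hat P-\sum_i\operatorname{Re}(\lambda_i(s_i'-s_i))$. Taking $U=V+ue_i$ in (3) gives points arbitrarily near $s$ at which $\psi-\ell=|u|^2H_{ii}<0$.

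A convex function that lies below $\psi$ near $s$ and touches it at $s$ must lie above $\ell$. So no such function exists. Apply this to $\omega_D$ and to $\omega$. □

We call $s$ *certified* if the hypothesis of (a) holds for some feasible $V$ and multiplier $\lambda$.

For the rest of this section the grid is uniform. Replacing $Y=e^{-\mathrm i\varphi}L$ by $L$ multiplies all injections by $e^{-\mathrm i\varphi}$. A multiplier $\lambda$ for $L$, with matrix $H$, gives the multiplier $e^{-\mathrm i\varphi}(\lambda\cos\varphi+\mathrm i\sin\varphi)$ for $Y$, with matrix $H\cos\varphi$. As in Dymarsky and Turitsyn (2018), we may therefore assume $Y=L$.

Let $G$ be the inverse of $L$ restricted to buses $1,\dots,n$, extended by zero at bus 0. Its entries are nonnegative. For a function $u$ on buses and a function $F$ on ordered pairs of adjacent buses, write

$$(\nabla u)_{ij}=u_j-u_i,\qquad\langle F\rangle_i=\sum_jb_{ij}F_{ij},\qquad\|F\|^2=\max_l\,\big(G\langle|F|^2\rangle\big)_l .$$

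By Cauchy–Schwarz, $G\langle|F||F'|\rangle\le\|F\|\|F'\|$. Let $E(u)=u^*Lu=\sum_{\rm lines}b_{ij}|u_j-u_i|^2$. With $0/0=0$, define

$$\Lambda=\max_l\sum_{\rm lines}b_{ij}\frac{(G_{li}-G_{lj})^2}{G_{li}+G_{lj}},\qquad N=\max_lG_{ll}\cdot\sum_{\rm lines}b_{ij}.\tag{4}$$

Note that $N\le n^3\max b_{ij}/\min b_{ij}$. Expanding the square gives

$$\langle|\nabla u|^2\rangle=2\operatorname{Re}(\bar u\,Lu)-L|u|^2.\tag{5}$$

Hence every solution of the balance equations with $V_0=1$ satisfies

$$|V|^2=1+2G\operatorname{Re}s-D,\qquad D=G\langle|\nabla V|^2\rangle\ge0.\tag{6}$$

Thus $\|\nabla V\|^2=\max_lD_l$ is the largest error of the linearized squared voltages $1+2G\operatorname{Re}s$.

**Lemma 2**

(a) $1\le\Lambda\le\max_l\sum_{\rm lines}b_{ij}|G_{li}-G_{lj}|\le n$, and $\Lambda\le1+\frac12\ln(1+2N)$.

(b) If $u_0=0$, then $\sum_i|u_i|^2\langle|F|^2\rangle_i\le\|F\|^2E(u)$.

(c) Let $F$ be real and antisymmetric. Let $\gamma$ be real, with $\gamma_0=0$ and $L\gamma=\langle F\rangle+\rho$ at all buses $i\ge1$. Put $B=\sqrt\Lambda\,\|F\|+\|G|\rho|\|_\infty$. Then $\|\gamma\|_\infty\le B$ and $\|\nabla\gamma\|\le\sqrt2B+\|F\|$.

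*Proof.* (a) Row $l$ of $G$ is the potential of a unit current from $l$ to 0. This current decomposes into simple paths, and the lines entering bus 0 contribute exactly 1 to the sum in (4). This proves the first chain of inequalities.

For $u>v\ge0$ and $h>0$,

$$\frac{(u-v)^2}{u+v}\le\frac{(u-v)^2}{u+v+2h}+2h\le\frac{u-v}2\ln\frac{u+h}{v+h}+2h .$$

One unit of current crosses each potential level in $(0,G_{ll})$. Summing over lines therefore bounds the sum in (4) by $\frac12\ln(1+G_{ll}/h)+2h\sum b_{ij}$. Take $h=1/(2\sum b_{ij})$.

(b) The nonnegative matrix $G\operatorname{diag}\langle|F|^2\rangle$ has row sums at most $\|F\|^2$. Its spectral radius is then at most $\|F\|^2$, which is the claim.

(c) Antisymmetry gives $\sum_iu_i\langle F\rangle_i=\sum_{\rm lines}b_{ij}(u_i-u_j)F_{ij}$. With $u_i=G_{li}$, Cauchy–Schwarz yields $|G\langle F\rangle|\le\sqrt\Lambda\|F\|$. This bound also holds for complex $F$, and it gives $\|\gamma\|_\infty\le B$.

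Next take $u_i=G_{li}\gamma_i$, so that

$$u_i-u_j=\tfrac12(G_{li}-G_{lj})(\gamma_i+\gamma_j)+\tfrac12(G_{li}+G_{lj})(\gamma_i-\gamma_j).$$

This gives $G(\gamma L\gamma)\le B^2+\frac12\|\nabla\gamma\|\|F\|$. By (5), $\|\nabla\gamma\|^2\le2B^2+\|\nabla\gamma\|\|F\|$, and the second bound follows. □

**Theorem 1** Let the grid be uniform. Let $V=e^\zeta$ and $\theta=\operatorname{Im}\zeta$, and suppose that

$$\|\operatorname{Re}\zeta\|_\infty\le\delta\le\varepsilon\le\tfrac1{20},\qquad\|\nabla\zeta\|\le\varepsilon,\qquad|\theta_i-\theta_j|\le\tfrac\pi2\ \text{ on every line}.$$

Let $H=\operatorname{Herm}(\operatorname{diag}(\bar\lambda)L)+\operatorname{diag}(\nu)$ satisfy $HV=0$, where $\lambda\in\mathbb C^{n+1}$ and the real vector $\nu$ vanishes outside a set $\mathcal S\ni0$. Suppose that $|\operatorname{Re}\lambda_i-1|\le\sigma\le\frac14$ on $\mathcal S$, and that

$$(\sigma+4\varepsilon)\,\varepsilon\sqrt\Lambda\le\tfrac1{30}.$$

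Then $H\succeq0$, and its kernel is spanned by $V$.

*Proof.* Write $\lambda=\alpha+\mathrm i\beta$. We may rotate $V$, and adding an imaginary constant to $\lambda$ does not change $H$. So assume $\theta_0=\beta_0=0$. Put

$$d=\nabla\zeta,\quad\vartheta=\nabla\theta,\quad m=\alpha|V|^2,\quad\gamma=\beta+2\theta,\quad a=\|\alpha-1\|_\infty,\quad\eta=\|\nabla\gamma\|.$$

Then $\|\nabla\beta\|\le\eta+2\varepsilon$. The equation $2\bar V_i(HV)_i=0$ reads

$$\sum_jb_{ij}\big[2m_i-(\alpha_i+\alpha_j+\mathrm i\nabla\beta)\bar V_iV_j\big]+2\nu_i|V_i|^2=0 .$$

Its real part gives, outside $\mathcal S$,

$$Lm=\big\langle\nabla m\operatorname{Re}(e^{-d}-1)+2m_i\operatorname{Re}(\cosh d-1)-|V_i||V_j|\,\nabla\beta\,\sin\vartheta\big\rangle.\tag{7}$$

Its imaginary part, divided by $|V_i|^2$, gives at every bus

$$L\gamma=\langle(\alpha_i+\alpha_j-2)\vartheta\rangle+\big\langle(\alpha_i+\alpha_j)\operatorname{Im}(e^d-1-d)+\nabla\beta\operatorname{Re}(e^d-1)\big\rangle.\tag{8}$$

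Since $\delta\le1/20$, we have $e^{2\delta}\le1+2.11\delta\le1.11$. Consequently

$$|e^{\pm d}-1|\le1.11|d|,\qquad|e^{\pm d}-1\mp d|\le1.11|d|^2/2 .$$

*The real prices.* Let $G'$ be defined like $G$, but with all of $\mathcal S$ grounded. The maximum principle gives $0\le G'\le G$. Put

$$\sigma_0=\max_{\mathcal S}|m-1|\le1.11\sigma+2.11\delta,\qquad R=\|G'|Lm|\|_\infty,\qquad A=\sigma_0+R .$$

Every function $u$ equals $G'Lu$ plus the harmonic extension of its values on $\mathcal S$. Applied to $m-1$, this gives $|m-1|\le A$. Applied to $(m-1)^2$ and combined with (5), it gives

$$G'\langle|\nabla m|^2\rangle\le2AR+\sigma_0^2\le2A^2 .$$

By (7), $R\le1.11\,[\sqrt2A\varepsilon+(1+A)\varepsilon^2+(\eta+2\varepsilon)\varepsilon]$. Solve for $A$, and then use $a\le1.11A+2.11\delta$:

$$A\le1.09\sigma_0+1.21\varepsilon(3\varepsilon+\eta),\qquad a\le1.35\big(\sigma+\varepsilon(3\varepsilon+\eta)\big)+4.7\delta.\tag{9}$$

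The parameter $\Lambda$ does not appear in these bounds.

*The imaginary prices.* The first term of (8) comes from an antisymmetric function of norm at most $2a\varepsilon$. Lemma 2(c) gives

$$\|\gamma\|_\infty\le B\le2a\varepsilon\sqrt\Lambda+1.11\varepsilon\big((3+a)\varepsilon+\eta\big),\qquad\eta\le\sqrt2B+2a\varepsilon.\tag{10}$$

By (9) and the hypotheses,

$$a\le0.583+0.0675\eta,\qquad a\varepsilon\sqrt\Lambda\le0.045(1+\eta/4).$$

Substituting in (10) gives $B\le0.1+0.08\eta$ and $\eta\le0.2+0.12\eta$. Therefore $\eta\le0.23$, $B\le0.12$ and $a\le0.6$.

*Positivity.* Write $\frac12(\bar\lambda_i+\lambda_j)\bar V_iV_j=K_{ij}+\mathrm iJ_{ij}$, so that $K$ is symmetric and $J$ is antisymmetric. With $a_{ij}=(\alpha_i+\alpha_j)/2-1$,

$$\begin{aligned}K_{ij}&=|V_i||V_j|\big[\cos\vartheta+\vartheta\sin\vartheta+a_{ij}\cos\vartheta-\tfrac12\nabla\gamma\sin\vartheta\big],\\ J_{ij}&=|V_i||V_j|\big[\sin\vartheta-\vartheta\cos\vartheta+a_{ij}\sin\vartheta+\tfrac12\nabla\gamma\cos\vartheta\big].\end{aligned}$$

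For $|\vartheta|\le\pi/2$ we have $\cos\vartheta+\vartheta\sin\vartheta\ge1$ and $|\sin\vartheta-\vartheta\cos\vartheta|\le|\vartheta|$. Hence

$$K_{ij}\ge\frac{1-\sqrt{a^2+B^2}}{1.11}\ge0.34,\qquad\|J\|\le1.11\Big((1+a)\varepsilon+\frac\eta2\Big)\le0.22 .$$

Because $HV=0$, every $u$ satisfies

$$(Vu)^*H(Vu)=\sum_{\rm lines}b_{ij}\big[K_{ij}|u_j-u_i|^2+2J_{ij}\operatorname{Im}(\bar u_iu_j)\big].$$

Let $u_0=0$. Since $|\operatorname{Im}(\bar u_iu_j)|\le\min(|u_i|,|u_j|)\,|u_j-u_i|$, Cauchy–Schwarz and Lemma 2(b) bound the $J$ terms by $\sqrt2\|J\|E(u)\le0.32E(u)$. So $H$ is positive definite on the vectors that vanish at bus 0. Together with $HV=0$, this proves the theorem. □

Theorem 1 applies to KKT points of the model with several spot markets and no binding line limits. There $\mathcal S$ contains the buses with binding voltage limits. Up to a common positive factor, $\alpha_i$ is $\cos\varphi$ times the active price plus $\sin\varphi$ times the reactive price. If every scenario passes the test, the KKT point minimizes the Lagrangian and is globally optimal. For $\sigma=0$, the value $\varepsilon=1/20$ is admissible whenever $N\le10^8$.

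We now derive the hypotheses of Theorem 1 from feasibility.

**Theorem 2** There is an absolute constant $c>0$ such that, on every uniform grid, each of the following conditions implies that $s$ is certified.

(a) $\delta\le c/\sqrt\Lambda$, and (S) is feasible at $ts$ for every $t\in[0,1]$.

(b) $\delta\le c/\Lambda$, and (S) without its angle limits is feasible at $ts$ for every $t\in[0,1]$.

(c) $\delta\le c/\Lambda$, (S) without its angle limits is feasible at $s$, and the linearized squared voltages satisfy $1+2G\operatorname{Re}s\le e^{2\delta}$.

*Proof.* All $O(\cdot)$ constants are absolute, and $\delta\le c$ because $\Lambda\ge1$. We begin with (a).

Put $v=2G\operatorname{Re}s$. Let $t_1$ be the largest $t\le1$ with $t\max_lv_l\le60\delta$. By (6), every feasible point for $ts$ with $t\le t_1$ satisfies

$$\|\nabla V\|^2\le62\delta.\tag{11}$$

We certify $ts$ for all $t\le t_1$, and then show that $t_1=1$.

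*Step 1: the feasible points form a smooth curve.* Let $V$ and $V'$ be feasible for the same $t\le t_1$. Suppose that $U_0=0$ and

$$\bar V_i'(LU)_i+\bar U_i(LV)_i=0\qquad(i\ge1).$$

Multiplying by $\bar U_i/\bar V_i'$ and summing gives

$$E(U)=-\sum_{\rm lines}b_{ij}\,\nabla(\bar U^2/\bar V')\,\nabla V .$$

Here $|\nabla(\bar U^2/\bar V')|=O\big((|U_i|+|U_j|)|\nabla U|+|U_i|^2|\nabla V'|\big)$. Lemma 2(b) and (11) yield $E(U)\le O(\sqrt\delta)E(U)$, so $U=0$ when $c$ is small.

Taking $U=V'-V$ shows that the feasible point $V(t)$ is unique. Taking $V'=V$ shows that its Jacobian is nonsingular. The graph of $V(\cdot)$ is compact, so $V(\cdot)$ is continuous. It is then smooth by the implicit function theorem.

Since $V(0)=1$, there is a continuous logarithm $\zeta(t)$ with $\zeta(0)=0$. Continuity and the angle limits keep each $\theta_j-\theta_i$ in $[-\pi/2,\pi/2]$. Writing $\nabla\zeta=r+\mathrm i\vartheta$, we get

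$$|\nabla V|^2=2|V_i||V_j|(\cosh r-\cos\vartheta)\ge0.7|\nabla\zeta|^2.$$

Thus $\|\nabla\zeta\|\le\varepsilon:=10\sqrt\delta$.

*Step 2: the multiplier is a derivative.* Let a dot denote $d/dt$, and put

$$\lambda=1-2t\dot V/V.\tag{12}$$

At buses $i\ge1$ we have $\bar V\,LV=t\bar s$, and so $\dot{\bar V}LV+\bar VL\dot V=\bar s$. It follows that

$$\overline{\lambda V}\,LV+\bar V\,L(\lambda V)=2t\bar s-2t\bar s=0 .$$

Also $\lambda_0=1$, so $\lambda$ is a multiplier. For small $c$, Theorem 1 applies with $\mathcal S=\{0\}$ and $\sigma=0$. Hence $ts$ is certified for every $t\le t_1$.

*Step 3: $t_1=1$.* We use the notation of the previous proof, now with $\sigma_0=0$ and $G'=G$. From (9), $a=O(\delta+\varepsilon\eta)$. From (10),

$$\eta=O(c\varepsilon+c\eta+\varepsilon^2+\varepsilon\eta).$$

Hence $\eta=O(\sqrt c\,\varepsilon)$, and $\|m-1\|_\infty$ and $\|\nabla m\|$ are $O(\delta)$. Substituting $\nabla\beta=\nabla\gamma-2\vartheta$ in (7) gives

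$$m-1=G\big\langle2(\cosh r\cos\vartheta-1)+2\vartheta\sin\vartheta\big\rangle+O(\sqrt c\,\delta).$$

Put $c_1=\cosh r-1\le0.01$ and $c_2=1-\cos\vartheta$. For $|\vartheta|\le\pi/2$ we have $\vartheta\sin\vartheta\ge\frac\pi2c_2$. The expression in angle brackets is therefore at least

$$2c_1+(\pi-2-2c_1)c_2\ \ge\ c_1+c_2=\frac{|\nabla V|^2}{2|V_i||V_j|}.$$

By (12), $m=|V|^2-t\,\frac{d}{dt}|V|^2$. So for small $c$, at every bus,

$$|V|^2-1-t\frac{d}{dt}|V|^2\ \ge\ \frac D2-\delta.\tag{13}$$

Suppose that $t_1<1$. Then $t_1v_l=60\delta$ at some bus $l$. The function $|V_l|^2$ stays in an interval of length at most $4.1\delta$. By the mean value theorem, $t\,\big|\frac{d}{dt}|V_l|^2\big|\le8.2\delta$ at some $t\in[t_1/2,t_1]$. At that point the left side of (13) is at most $11\delta$. But (6) gives $D_l\ge30\delta-3\delta$, so the right side is at least $12.5\delta$. This contradiction proves (a).

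For (b), inequality (11) still holds for $t\le t_1$. Since $V-1=-G\langle\nabla V\rangle$, the proof of Lemma 2(c) gives

$$\|V-1\|_\infty\le\sqrt{62\Lambda\delta}\le\tfrac12 .$$

So the angle limits hold automatically for $t\le t_1$, which is the only range used above.

For (c), equation (6) gives (11) at $t=1$, and again $\|V-1\|_\infty\le\frac12$. Take $\zeta$ to be the principal logarithm. Step 1 shows that the Jacobian is nonsingular, and Step 2 applies with $\dot V$ the derivative of the local solution branch. □

**Corollary 1** Let the grid be uniform with $\delta\le c/\sqrt\Lambda$. Let $\mathcal K$ be a convex set containing zero and all the vectors $s^k(PQ^g)$. If Property 1 holds on $\mathcal K$, then so does Property 2, and each $\omega^k$ is convex on $\mathcal K$. Every optimal solution of the semidefinite relaxation of (M) has rank one in each scenario and is globally optimal for (M).

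*Proof.* Every $s\in\mathcal K$ is certified by Theorem 2(a), so $\omega^k=\omega_D^k$ on $\mathcal K$. For fixed $PQ^g$ the relaxation separates by scenario, and Lemma 1(a) applies to each part. □

In particular, the linear cuts of Phan and Ghosh (2011) are valid and tight in this setting. Theorem 2(c) covers sets that do not contain zero, such as a generator box with fixed demand. Its extra hypothesis is the linearized voltage bound used for trees by Gan et al. (2015).

Theorem 2(a) does not require light loading. The usual loading index is $\max_l\sum_jG_{lj}|s_j|$, and Wang et al. (2016) guarantee solvability when it is below $1/4$. Join a hub to bus 0 and to $2k$ leaves by unit lines, so that $\Lambda\le2$. Give the hub the voltage $V_1=1/(1+2k\sin^2\chi)$, and give $k$ leaves each of the voltages $V_1\cos\chi\,e^{\pm\mathrm i\chi}$. The hub injects nothing, and the leaves inject $\mp\mathrm iV_1^2\sin\chi\cos\chi$. As $2k\sin^2\chi$ rises from 0 to $\delta/2$, these injections trace a feasible segment. At its end the index has order $\sqrt{k\delta}$, which is unbounded in $k$.

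## 4 WORST-CASE NETWORKS

In this section $g(P)=P$ and $0<\delta\le1/20$. Both constructions attach buses one at a time by ever weaker lines.

Bus $i$ is joined to some *parents* $j<i$ by admittances $\tau^iy_{ij}$, where $\tau>0$ is small. Put

$$y_i=\sum_jy_{ij},\qquad q_{ij}=y_{ij}/y_i,\qquad\hat V_i=\sum_jq_{ij}V_j .$$

We choose numbers $w_i$ and set $\bar s_i=\tau^iy_iw_i$. Divide the conjugated balance equations for $ts$ by $\tau^iy_i$, and equations (2) by $\tau^i\bar y_i$. The results are polynomial in $\tau$. At $\tau=0$, with $T=\lambda V$, they read

$$\bar V_i(V_i-\hat V_i)=tw_i,\tag{14}$$

$$T_i-\sum_j\bar q_{ij}T_j+\frac{y_i}{\bar y_i}\bar\lambda_i(V_i-\hat V_i)=0.\tag{15}$$

**Lemma 3** Suppose that (14) has a solution, continuous in $t\in[0,1]$, which has $V_0=1$, satisfies the inequalities in (1) strictly, and has $|V_i-\hat V_i|\le\frac12$. Then for all small $\tau>0$ and all $t\in[0,1]$, problem (S) at $ts$ has exactly one feasible point, with or without angle limits. That point satisfies the inequalities strictly, has a nonsingular Jacobian, and has a multiplier. As $\tau\to0$, the point, its $t$-derivative and its multiplier converge to those given by (14) and (15).

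*Proof.* The linearization of (14) and the system (15) are block triangular. Each diagonal block has the form $U\mapsto z_1U+z_2\bar U$ with $|z_2/z_1|=|V_i-\hat V_i|/|V_i|<1$, so it is invertible. The implicit function theorem and compactness of $[0,1]$ give everything except uniqueness.

Let $V'$ be another solution of (14). Subtracting the two equations at the first bus where the solutions differ gives $|V_i'|=|V_i-\hat V_i|\le\frac12$, so $V'$ violates the band. Any feasible points for a sequence $\tau\to0$ therefore accumulate only on the given solution curve. There they are locally unique by the implicit function theorem. □

**Theorem 3** There is an absolute constant $C$ with the following property. For every $\varphi\in[0,\pi/2)$ and $\delta\in(0,1/20]$, there are a uniform grid with angle $\varphi$ and an injection vector $s$ such that

$$\Lambda\le C\delta^{-2},\qquad n\le C\delta^{-2}\log(1/\delta),$$

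Property 1 holds on $\{ts:0\le t\le1\}$, and $\omega_D(s)<\omega(s)$. Moreover, $\omega$ is not convex on any neighborhood of $s$.

*Proof.* By the rotation in Section 3 we may take $\varphi=0$. Let $q$ be a small absolute constant. The $O(\cdot)$ constants below do not depend on $q$ until $q$ is fixed. Put

$$\kappa=\min(\delta/4,q^3),\qquad\Theta=\sqrt{0.995/(q\kappa)},\qquad M=\lceil(q\kappa)^{-2}\rceil,\qquad h=\Theta/M .$$

Then $Mh^2\le q\kappa$ and $\Theta\kappa\le q$.

*Components.* We use three kinds of bus, each with $y_i=1$.

- A *turn* has one parent, of voltage $V$, and $w=\pm\mathrm ih$. By (14) its voltage is $V\cos\chi\,e^{\pm\mathrm i\chi}$, where $\chi$ is the small root of $|V|^2\sin\chi\cos\chi=th$.
- A *lift* has one parent and $w=\kappa$. If the parent's log modulus is $O(\kappa)$, the lift keeps the phase and adds $t\kappa(1+O(\kappa))$ to the log modulus.
- A *mix* has $w=0$ and two parents, with weights $q$ and $1-q$. Its voltage is their weighted average.

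A *chain* consists of $M$ successive turns of the same sign. Each turn lowers the log modulus by $O(t^2h^2)$ and changes the phase by $\pm th|V|^{-2}(1+O(t^2h^2))$. Suppose a chain starts at log modulus $t\kappa x$ with $|x|\le2$. Then its log modulus stays at $t\kappa(x+O(q))$, and its total phase change is

$$\pm t\Theta\big(1-2t\kappa(x+O(q))\big).$$

Let $R_0$ be bus 0, and let $R_1$ be the end of a positive chain from bus 0.

*Stages.* Output 0 is bus 0. Given output $k$, let $\iota=k\bmod2$. Attach a chain to it, positive if $\iota=0$ and negative otherwise. Mix the end of the chain, with weight $q$, with $R_{1-\iota}$. Attach a lift to the mix, and call the lift output $k+1$.

For $t>0$, write the logarithm of the voltage of output $k$ as

$$t\kappa x_k+\mathrm i\,(\iota t\Theta+t^2\Theta\kappa\,u_k),\qquad x_0=u_0=0 .$$

Assume inductively that $|x_k|\le1.001$ and $|u_k|\le1$. The voltages of the two parents of the mix have ratio $e^z$, where

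$$\operatorname{Re}z=O(t\kappa),\qquad\operatorname{Im}z=t^2\Theta\kappa\,(u_k\mp2x_k+O(q)).$$

In particular $|z|=O(q)$. The voltage of the mix is that of $R_{1-\iota}$ times $1-q+qe^z$. This factor has argument $O(q|\operatorname{Im}z|)$, and

$$|1-q+qe^z|^2=1+O(qt\kappa)-q(\operatorname{Im}z)^2(1+O(q)).$$

After the lift we obtain

$$u_{k+1}=O(q),\qquad x_{k+1}=1-1.99\,t^3(x_k\mp u_k/2)^2+O(q).$$

Thus $u_k=O(q)$ at every stage, and uniformly in $k$ and $t$,

$$x_{k+1}=1-\mu x_k^2+O(q),\qquad\mu=1.99\,t^3.\tag{16}$$

Since $1.99\cdot1.001^2<2$, the induction continues when $q$ is small. All log moduli are at most $3\kappa<\delta$ in absolute value, and all line angles are $O(q)$. So Lemma 3 applies, whatever the number of stages.

*A negative price.* Let $I\subset[0.9,1]$ be the interval of $t$ on which $1.8\le\mu\le1.99$. A *crossing* of $x_k$ is a subinterval of $I$ with $x_k\ge\frac34$ at one end and $x_k\le-\frac34$ at the other.

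By (16), the values of $x_4$ at the two ends of $I$ are $0.958\ldots+O(q)$ and $-0.797\ldots+O(q)$. So $I$ is a crossing of $x_4$. On $I$, equation (16) also gives

$$x_k=0\ \Rightarrow\ x_{k+2}\le-0.8+O(q),\qquad x_k=\pm\tfrac34\ \Rightarrow\ x_{k+2}\ge0.97+O(q).$$

Fix $q$ small enough for all these estimates. By the intermediate value theorem, every crossing of $x_k$ contains a downward and an upward crossing of $x_{k+2}$, with disjoint interiors. Hence for $j\ge1$, $x_{4+2j}$ has $2^{j-1}$ non-overlapping upward crossings. So $\dot x_{4+2j}\ge2^j$ at some $t_*\in I$.

Take $j=\lceil\log_2(1/\kappa)\rceil$ and stop after $4+2j$ stages. This gives the bound on $n$. At the last output,

$$\operatorname{Re}\big(1-2t_*\dot V/V\big)=1-2t_*\kappa x_{4+2j}-2t_*^2\kappa\,\dot x_{4+2j}<0 .$$

The inequality persists for small $\tau>0$. The calculation after (12) shows that $1-2t_*\dot V/V$ is a multiplier. Therefore $H_{ii}=L_{ii}\operatorname{Re}\lambda_i<0$ at that bus. Lemma 1(b) applies to $t_*s$, which we take as the vector in the statement.

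*The parameter $\Lambda$.* Send a unit current from bus $l$ to bus 0. No line carries more than one unit. Each bus $j<i$ reaches bus 0 through earlier buses, so $G_{lj}=O(\tau^{1-i})$ as $\tau\to0$ with the rest of the construction fixed. The current from $i$ to its parent $j$ is thus $q_{ij}\tau^iG_{li}+O(\tau)$.

By conservation of current, the limiting flow is that of a random walk from $l$ which moves from $i$ to parent $j$ with probability $q_{ij}$. At each mix this walk leaves for $R_0$ or $R_1$ with probability $1-q$, and then needs at most $M$ further steps. Its expected length is $O(M)$. Lemma 2(a) gives $\Lambda=O(M)=O(\delta^{-2})$ for small $\tau$. □

Theorems 2(a) and 3 identify the order $\Lambda^{-1/2}$ for the widest band in which the implication always holds. In terms of the number of buses alone, that band lies between constant multiples of $n^{-1/2}$ and $(n/\log n)^{-1/2}$. Without uniformity it is at most exponentially small in $n$.

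**Theorem 4** Fix distinct $\varphi_1,\varphi_2\in[0,\pi/2)$. For every $\delta\in(0,1/20]$, there are a grid whose lines have only these two angles and an injection vector $s$ such that Property 1 holds on $\{ts:0\le t\le1\}$ and $\omega_D(s)<\omega(s)$. The grid has $O(\log(1/\delta))$ buses, with a constant depending only on $\varphi_1$ and $\varphi_2$.

*Proof.* For $k=1,2$, attach bus $k$ to bus 0 with $y_k=e^{-\mathrm i\varphi_k}$ and $w_k=\delta/2$. Every later bus has $w_i=0$ and does not have bus 0 as a parent. Then (14) is solved by $V_i=v$ for all $i\ge1$, where $v\ge1$ and $v(v-1)=t\delta/2$. So Lemma 3 applies.

Take $t=1$ and put $\epsilon=(v-1)/v$, which has order $\delta$. Equation (15) gives

$$T_k=\frac{1-y_k^2\epsilon}{1-\epsilon^2}\quad(k=1,2),\qquad T_i=\sum_j\bar q_{ij}T_j\quad(i\ge3).$$

In particular $|T_1-T_2|$ has order $\delta$.

Let $\Delta=|\varphi_1-\varphi_2|$. Using lines of one angle, we can make $T_i$ any convex combination of earlier values. Using one unit line of each angle, we can obtain either of the points

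$$\frac{T_j+T_l}2\pm\mathrm i\tan(\Delta/2)\,\frac{T_j-T_l}2 .$$

Apply the second operation to $T_1$ and $T_2$ to form a triangle. Fix an integer $r\ge2\pi/\Delta$. Use the first operation to place $r$ buses at the vertices of a regular $r$-gon inside the triangle, with radius of order $\delta$.

Now apply the second operation outwards to every side of the polygon. This gives a concentric regular $r$-gon whose radius is larger by the factor

$$\cos(\pi/r)+\tan(\Delta/2)\sin(\pi/r)\ \ge\ 1/\cos(\pi/r)>1 .$$

After $O(\log(1/\delta))$ such layers, the polygon contains the origin in its interior. Some bus $i$ of the last layer then has $\operatorname{Re}(\bar T_i(y_1+y_2))<0$. At that bus $Y_{ii}=\tau^i(y_1+y_2)$, and $\lambda_i\to T_i/v$ as $\tau\to0$. Hence $H_{ii}<0$ for small $\tau$, and Lemma 1(b) completes the proof. □

## 5 CONCLUSIONS

On uniform grids with one regulated spot-market bus, complete recourse on a convex set containing zero implies a zero duality gap, provided the voltage band is at most $c/\sqrt\Lambda$ and line angles are at most $90^\circ$. The two-stage program is then convex, whatever the topology. At a constant multiple of this band, a grid can remain feasible along the whole loading ray while its prices, which are derivatives along that ray, turn negative.

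The results have limits. The constant $c$ has not been optimized, and the value our proof gives is far below operating bands. Only Theorem 1 has constants of practical size. The worst-case networks use widely spread impedances, so we have not shown that $1/\sqrt{\log n}$ is optimal for grids with comparable lines. It also remains open whether the angle limits can be dropped when $\delta$ lies between $c/\Lambda$ and $c/\sqrt\Lambda$.
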